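# Shuffling Does Not Stabilize Greedy Contribution Bounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy contribution bounding scans a multi-attribution dataset and keeps each example whose users are all below a cap $k$. Its cost under node-level privacy depends on its recourse, the number of selected examples that change when one user is removed. A fixed scan order can have linear recourse, and the case of a uniformly random order was left open. At $k=1$, a random order keeps the expected recourse at most the maximum degree $\Delta$. We show that this fails at every sufficiently large cap. With at most three users per example, the expected recourse can be $(\Delta/k)^{\Omega(\sqrt k)}$ whenever $\Delta\ge 8k$, and it can be $\Omega(N^{1-e^{-\Omega(k)}})$ on $N$ examples. At $k=\Theta(\log N)$, a Laplace count of the selected data can require example-level parameter $O(1/N)$ to meet a constant node-level budget.

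The square root is optimal when any two users share at most $k^{o(1)}$ examples and $6k\le\Delta\le k^{O(1)}$. In that regime the worst-case expected recourse is $k^{3/2+o(1)}$ on graphs and $\exp(k^{1/2+o(1)})$ for every fixed attribution size $r\ge3$.

## 1 Introduction

When a training example belongs to several users, private learning usually begins by discarding examples until no user appears more than $k$ times. Ganesh et al. (2025) do this greedily. Cohen-Addad et al. (2025) give a distributed version whose default is a random order shared by all users.

Anonymous (2027) showed that protecting a user's participation requires control of the selector's *recourse*, because removing one user can change which other examples are kept. Exact selection and fixed-order greedy selection both have linear recourse on an odd cycle. That paper therefore solves a regularized program and rounds it, which gives recourse $\tilde O(r\sqrt{Nk})$ on $N$ examples with at most $r$ users each.

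Could one simply shuffle the examples instead? Appendix E.4 of that paper reports that random-order greedy changes few examples on the odd cycle and on three real structures, and that no nontrivial bound is known for it. Theory also gives grounds for hope. At $k=1$, deleting an example changes at most one selected example in expectation, on every hypergraph (Censor-Hillel et al., 2016). We show that larger caps behave very differently.

**Our contributions.** We extend the instability of greedy selection to random orders and determine its growth rate when pairs of users share few examples.

1. **Instability under a random order.** At $r=3$ and every sufficiently large cap, the expected recourse can be $(\Delta/k)^{\Omega(\sqrt k)}$ for $\Delta\ge8k$. It can be $\Omega(N^{0.99})$ at a constant cap and $\Omega(N)$ at $k=O(\log\log N)$. It can be $N/\mathrm{polylog}\,N$ even if all degrees are polylogarithmic and any two users share at most one example (Section 3).

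2. **A matching upper bound at small codegree.** Suppose that $r$ is fixed, $6k\le\Delta\le k^{O(1)}$, and any two users share at most $k^{o(1)}$ examples. The worst-case expected recourse is then $k^{3/2+o(1)}$ for $r=2$ and $\exp(k^{1/2+o(1)})$ for $r\ge3$. The standard argument for random greedy algorithms gives only $\exp(O(\Delta))$ (Section 4).

3. **A privacy lower bound.** The randomness of the order does not hide the changes. On our instances with $k=\Theta(\log N)$, one noisy count forces a privacy factor of order $N$ (Section 5).

The results also hold for the distributed rule when it is run to convergence with its default order. They are asymptotic in $k$ and do not address the caps $k=3$ and $k=10$ used in the experiments just mentioned.

## 2 Preliminaries

**Notation.** The vertices of a hypergraph $H=(V,E)$ are users, and its $N=|E|$ hyperedges are examples. Distinct examples may have the same users. The *rank* is the largest size of an example, and the *degree* is the largest number of examples containing one user. The *codegree* is the largest number of examples containing two given users. We write $r$, $\Delta$, and $c$ for upper bounds on these three quantities. The hypergraph $H-v$ omits $v$ and all examples containing $v$.

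**Definition 1 (Random-order greedy).** *Examples arrive in uniformly random order. An example is accepted if each of its users lies in fewer than $k$ previously accepted examples. We write $S(H)$ for the accepted set.*

**Definition 2 (Expected recourse).** *$\mathrm{Rec}(H,v)$ is the minimum of $\mathbb E|S(H)\triangle S(H-v)|$ over all couplings of the two outputs.*

Our lower bounds thus hold for every coupling. Our upper bounds hold when the two runs share their order.

**The distributed rule.** Call an unselected example *eligible* if all its users are below the cap. In each round of the rule of Cohen-Addad et al. (2025), a user with $j$ unused slots proposes its first $j$ eligible examples. The examples proposed by all their users are then selected.

**Lemma 1.** *With one order shared by all users, the distributed rule converges to the greedy selection for that order.*

**Following one unit of budget.** Pad every example to exactly $r\ge2$ users by adding users of degree one. This does not affect greedy selection. Let $S_\kappa$ be the greedy output when each user $u$ has its own budget $\kappa_u\in\{0,\dots,k\}\cup\{\infty\}$. Deleting $v$ amounts to lowering $\kappa_v$ from $k$ to $0$, which we do one unit at a time.

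**Definition 3 (Token process).** *Each user has a residual, initially $\kappa_u$, and charging a user lowers its residual by one. One user, the holder, has a token. Each example $e$ has an independent uniform label $J_e\in\{1,\dots,r-1\}$. An arriving example $e$ has one of three outcomes.*

- *It is rejected if one of its users other than the holder has residual zero.*
- *It is accepted if all its users have positive residual. All of them are then charged.*
- *Otherwise it is a jump. Let $u_1,\dots,u_{r-1}$ be its users other than the holder, in a fixed order. The users $u_1,\dots,u_{J_e}$ are charged, and $u_{J_e}$ becomes the holder.*

**Lemma 2 (Token expansion).** *Fix the order, and start the token process with budgets $\kappa$ and holder $v$. Let $e_j$ be its $j$-th jump, with $\mathbf 1_{e_j}=0$ if there is none. Then*
$$\mathbf 1_{S_{\kappa+\mathbf 1_v}}-\mathbf 1_{S_\kappa}=\sum_{j\ge1}(1-r)^{j-1}\,\mathbb E_J[\mathbf 1_{e_j}].$$

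Both lemmas are proved in Appendix A.

**Related work.** Yoshida & Zhou (2021) apply the analysis of Censor-Hillel et al. (2016) to the sensitivity of matchings. As Yoshida & Zhang (2025) point out, the resulting bound for a vertex deletion is the degree of that vertex. For general caps, counting paths with increasing arrival times in the manner of Nguyen & Onak (2008) gives $\exp(O_r(\Delta))$. Fleming & Yoshida (2024) prove sensitivity lower bounds for all sufficiently accurate algorithms for certain constraint problems. Ours concern one specific algorithm.

Day et al. (2016) decompose the change in a greedy graph projection into alternating paths, and Lemma 2 is a branching version of that decomposition. Aden-Ali et al. (2026) obtain a node-stable projection for graphs by randomizing the cutoffs while keeping the order fixed. Equivalences like Lemma 1 are standard for parallel greedy algorithms (Blelloch et al., 2012; Bakhshan et al., 2026).

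As $k$ grows, random-order greedy resembles max-min fair rate allocation, which can amplify a perturbation exponentially (Afek et al., 1999). Our constructions use the same kind of amplification. The question here is how much of it survives the noise of a random order.

## 3 Instability of Random-Order Greedy

**Why a large cap defeats shuffling.** A user needs about $k$ arrivals to fill up, so the time at which this happens is predictable to relative error $1/\sqrt k$. By grading the degrees, an instance can make its users fill up in a prescribed order. Each doubling of time has room for about $\sqrt k$ such stages.

Now place the users on a binary tree, and let each node share a bundle of examples with its two children. If a node keeps $x$ examples of its bundle, each child keeps $k-x$ of its own. A change at the root is then copied to every bundle, and its total size doubles at each stage.

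**Theorem 3 (Instability at rank three).** *There are absolute constants $k_0$ and $a>0$ such that the following hold for every $k\ge k_0$.*

*(i) For every $\Delta\ge8k$, some hypergraph of rank three and degree at most $\Delta$ has a user $v$ with*
$$\mathrm{Rec}(H,v)\ge(\Delta/k)^{a\sqrt k}.$$

*(ii) For every integer $L\ge1$, some hypergraph of rank three with $N=\Theta(k2^L)$ examples has a user $v$ with*
$$\mathrm{Rec}(H,v)\ge a\,N^{1-e^{-ak}}.$$
*In particular, recourse $\Omega(N)$ occurs at $k=O(\log\log N)$.*

These instances repeat the same set of users many times. Replacing each user by a cloud of users removes the repetition.

**Theorem 4 (Instability at codegree one).** *For every sufficiently large $k$, the following exist with codegree one and degree at most $6k$.*

*(i) A graph and a user $v$ with $\mathrm{Rec}(H,v)=\Omega(k^{3/2}/\sqrt{\log k})$.*

*(ii) A 3-uniform hypergraph with $N=\exp(\Theta(\sqrt{k/\log k}))$ and a user $v$ with $\mathrm{Rec}(H,v)=\Omega(N/k)$.*

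The proofs are in Appendix B. In part (ii), $k=\Theta(\log^2N\log\log N)$. All examples there have equal size, so sorting by size and breaking ties at random does not help. Removing the examples of $v$ one at a time also shows that a single example deletion can cause $\Omega(N/k^2)$ expected changes, compared with at most one at $k=1$.

Maximality of the output is not the cause.

**Proposition 5.** *Some randomized selector always returns a maximal feasible set and has expected recourse at most $k^r\Delta$.*

This follows from the standard splitting of each user into $k$ slots (Appendix A). On the instance of Theorem 4(ii), the bound is polylogarithmic in $N$.

## 4 The Square Root Is Optimal at Small Codegree

A more elaborate instance might use correlations between users to time its stages more precisely than $1/\sqrt k$. At small codegree, this gains at most a factor $\Delta^{o(1)}$ in the number of stages.

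**Theorem 6 (Upper bound).** *For each $r\ge2$ there is a constant $C_r$ with the following property. Let $H$ have rank at most $r$, codegree at most $c\ge1$, and degree at most $\Delta\ge2$. Put*
$$\Lambda=c\sqrt k\,\exp\big(C_r\sqrt{\ln\Delta}\big).$$
*Then for every user $v$, under a shared random order,*
$$\mathbb E|S(H)\triangle S(H-v)|\le\begin{cases}k\Lambda,&r=2,\\ \exp(\Lambda),&r\ge3.\end{cases}$$

Combining Theorems 4 and 6 gives the growth rate.

**Corollary 7 (Worst-case recourse).** *Fix $r\ge2$, and let $k\to\infty$ with $6k\le\Delta\le k^{O(1)}$ and $1\le c\le k^{o(1)}$. The supremum of $\mathrm{Rec}(H,v)$ under these bounds is $k^{3/2+o(1)}$ if $r=2$, and $\exp(k^{1/2+o(1)})$ if $r\ge3$.*

By Lemma 2, it suffices to prove a strong tail bound on the number of jumps. The token can leave its holder only when the holder is exactly full. Many examples can be inserted into the past without affecting any other outcome, and this makes an exact load unlikely. The jump rate at time $t$ is therefore about $\sqrt k/t$, unless the holder has already outlasted long odds of overflowing.

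The main difficulty is that the token chooses its route adaptively and might seek out such holders. If the route visits many well-separated users, we show that these long odds multiply. Otherwise it stays within few small neighborhoods, which we can enumerate. Appendix C gives the proof.

## 5 From Recourse to Node-Level Privacy

For a randomized selector, large recourse need not imply large privacy loss. On our instances it does. Let $\mathcal A$ release the number of selected examples with content $1$, plus Laplace noise of scale $1/\varepsilon_0$. This learner is $(\varepsilon_0,0)$-example-DP.

**Theorem 8 (Privacy loss).** *Fix $\varepsilon>0$ and $\delta\le1/2$. In each regime below there are node-adjacent datasets of rank three, with binary contents and arbitrarily large $N$, on which random-order greedy followed by $\mathcal A$ satisfies $(\varepsilon,\delta)$-node-DP only if the stated bound holds.*

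*(i) With $k=\Theta(\log N)$, the bound is $\varepsilon_0=O((1+\varepsilon)/N)$.*

*(ii) With $k,\Delta=\Theta(\log^3N)$, the bound is $\varepsilon_0=O((1+\varepsilon)\log N/N)$.*

In regime (ii), with $\Delta$ public, running $\mathcal A$ on all examples would allow $\varepsilon_0=\varepsilon/\Delta$. Selecting first thus increases the required noise by a factor $N/\mathrm{polylog}\,N$. The proof is in Appendix B.2.

## 6 Conclusion

A random order cannot replace regularization in node-private contribution bounding. At large caps it permits nearly linear recourse and a nearly linear privacy factor. Corollary 7 gives the growth rate at small codegree. We have not determined it at unrestricted codegree. There, for $r=3$ and $\Delta=8k$, the worst case lies between $\exp(\Omega(\sqrt k))$ and $\exp(O(k))$.

## A Greedy Selection and the Token Process

**Proof of Lemma 1.** Let $S$ be the greedy set and $R$ the current distributed selection. We show by induction that $R\subseteq S$. Every $f\in S\setminus R$ is eligible, because $R\cup\{f\}\subseteq S$ is feasible. If $e\notin S$, some user $u\in e$ has $k$ examples of $S$ that precede $e$. Those outside $R$ are as numerous as the unused slots of $u$, so $u$ does not propose $e$.

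The first eligible example is selected in every round. The final $R$ is therefore maximal, and so equals $S$. □

**Proof of Lemma 2.** We use induction on the number of examples. Before the first jump, both greedy runs make the same decisions as the token process. If there is no jump, both sides vanish.

Otherwise, let $\rho$ be the residual vector just before $e_1$, and put $\rho^{(i)}=\rho-\mathbf 1_{u_1}-\dots-\mathbf 1_{u_i}$. The run with budgets $\kappa$ rejects $e_1$ and continues with $\rho^{(0)}$. The other run accepts $e_1$ and continues with $\rho^{(r-1)}$. Write $S'$ for greedy on the remaining examples. Since $\rho^{(i-1)}=\rho^{(i)}+\mathbf 1_{u_i}$, the left side telescopes to
$$\mathbf 1_{e_1}-\sum_{i=1}^{r-1}\Big(\mathbf 1_{S'_{\rho^{(i)}+\mathbf 1_{u_i}}}-\mathbf 1_{S'_{\rho^{(i)}}}\Big).$$
Given $J_{e_1}=i$, the token process continues with residuals $\rho^{(i)}$ and holder $u_i$. Apply the induction hypothesis to each term. □

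**Proof of Proposition 5.** Form a graph whose nodes are the pairs $(e,\sigma)$, where $\sigma:e\to\{1,\dots,k\}$ assigns a slot to each user of $e$. Join two nodes if they have the same example or use the same slot of some user. Compute a random-order greedy maximal independent set, and return its examples. This set is feasible. It is maximal because an unselected example with a free slot at each user would extend the independent set.

By Theorem 1 of Censor-Hillel et al. (2016), deleting one node changes the random greedy independent set in at most one node in expectation. Deleting a user removes at most $k^r\Delta$ nodes. □

## B Proofs for Instability and Privacy

Generate the order from independent uniform arrival times in $[0,1]$. Fix $L\ge1$ and $0<\gamma\le1/4$ with $\gamma^2k\ge C_0$, where $C_0$ is a large absolute constant. For $0\le i\le L$, put
$$t_i=\tfrac12(1+\gamma)^{i-L},\qquad t_i^\pm=(1\pm\gamma/3)t_i,\qquad m_i=\lceil k/(2t_i)\rceil .$$
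Then $t_i^+\le t_{i+1}^-$.

A set of $m_i$ examples at level $i$ is *punctual* if fewer than $k/2-\gamma k/12$ of them arrive by $t_i^-$, and at least $k/2+\gamma k/12$ arrive by $t_i^+$. The two counts have means at most $k/2-\gamma k/6+1/2$ and at least $k/2+\gamma k/6$. By Chernoff bounds, punctuality fails with probability at most
$$p=\exp(-c_0\gamma^2k)\le1/8,$$
where $c_0>0$ is a sufficiently small absolute constant.

### B.1 Proof of Theorem 3

**Construction.** The users are the nodes of a complete binary tree of depth $L+1$, with root $o$, and one more user $v$. A node at depth $i\le L$ has a *bundle* of $m_i$ examples, each consisting of that node and its two children. Add $m_0$ examples $\{o\}$ and $\lceil\gamma m_0/8\rceil$ examples $\{o,v\}$. The degree is at most $3m_0\le4k(1+\gamma)^L$, and $N=\Theta(k2^L)$. Run $H$ and $H-v$ with shared arrival times.

**The root.** Let $x$ and $x'$ count the bundle examples among the first $k$ arrivals containing $o$, in $H$ and $H-v$ respectively. Both are hypergeometric, with
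$$\mathbb Ex'=k/2,\qquad \gamma k/33\le k/2-\mathbb Ex\le\gamma k/28 .$$
Let $\mathcal E$ be the event that both are within $\gamma k/100$ of their means, and that in both inputs the $k$-th arrival at $o$ occurs by $t_0^+$. Hoeffding and Chernoff bounds give $\Pr[\mathcal E]\ge1-p$ when $c_0$ is small enough. On $\mathcal E$, both $x$ and $x'$ are within $\gamma k/12$ of $k/2$, and
$$x\le k/2-\gamma k/50,\qquad x'\ge k/2-\gamma k/100. \tag{1}$$

**Propagation.** Fix a downward path $o=z_0,z_1,\dots,z_L$. Suppose that $\mathcal E$ holds and that the bundles of $z_1,\dots,z_L$ and of their siblings are punctual. These events are independent, so together they have probability at least $\frac12(1-p)^{2L}$. Put $x_i=x$ for even $i$ and $x_i=k-x$ for odd $i$. We claim that greedy on $H$ accepts exactly $x_i$ examples from the bundle of $z_i$.

For every $i$, the first $x_i$ arrivals of this bundle occur by $t_i^+$. Each of them finds a child of $z_i$ with fewer than $x_i$ accepted examples from this bundle. That child has fewer than $k/2-\gamma k/12\le k-x_i$ accepted examples from its own bundle. Hence no child blocks these arrivals.

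For $i=0$, the load of $v$ never exceeds that of $o$. Greedy therefore accepts exactly the first $k$ arrivals at $o$, which proves the claim. For $i\ge1$, induction shows that the parent's bundle uses $k-x_i$ slots of $z_i$ over the whole run. Thus $z_i$ blocks none of the first $x_i$ arrivals, and feasibility allows no more.

The same argument applies to $H-v$ with $x'$. By (1), the two runs differ by at least $\gamma k/100$ in the number accepted from the bundle of $z_L$.

**Arbitrary couplings.** Apply Lemma 2 to each unit of the budget of $v$. A user that the token has left has residual zero, so the token can only move from $v$ to $o$ and then down the tree, or stop at a padding user. An example in a bundle at depth $L$ can thus only be jump number $L+2$.

It follows that the difference between the two counts has the same weak sign for every order. The expected counts therefore differ by at least $\frac{\gamma k}{200}(1-p)^{2L}$. These expectations do not depend on the coupling, and summing over the $2^L$ bundles gives
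$$\mathrm{Rec}(H,v)\ge\frac{\gamma k}{200}\big(2(1-p)^2\big)^L. \tag{2}$$

**Parameters.** For (i), take $\gamma=\sqrt{C_0/k}$ and $L=\lfloor\gamma^{-1}\ln(\Delta/(4k))\rfloor$. The degree is at most $\Delta$, and the right side of (2) is at least $(3/2)^L=(\Delta/k)^{\Omega(\sqrt k)}$.

For (ii), take $\gamma=1/4$. Since $N\ge2^L$, we have $(1-p)^{2L}\ge e^{-4pL}\ge N^{-6p}$. Hence (2) is $\Omega(N^{1-6p})$, where $p=e^{-c_0k/16}$. □

### B.2 Proof of Theorem 8

Use the same construction with $k=\lceil CL/\gamma^2\rceil$ for a large constant $C$. Take $\gamma=1/4$ for (i) and $\gamma=1/L$ for (ii). Except with probability $2^{-L}$, the event $\mathcal E$ holds and every bundle is punctual.

Give content $1$ to the bundles at depth $L$, and content $0$ to all other examples. On this event, the true count on $H$ is $2^Lx$ for even $L$ and $2^L(k-x)$ for odd $L$. The same holds on $H-v$ with $x'$. By (1), the two counts lie in fixed intervals separated by $T=2^L\gamma k/100=\Theta(\gamma N)$.

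Thresholding the output at the midpoint of this gap identifies either input with error probability at most
$$\beta=2^{-L}+\tfrac12e^{-\varepsilon_0T/2}.$$
Node privacy requires $1-\beta\le e^\varepsilon\beta+\delta$, so $\beta\ge e^{-\varepsilon}/4$. Once $2^{-L}\le e^{-\varepsilon}/8$, this gives $\varepsilon_0T/2\le\varepsilon+\ln4$. □

### B.3 Proof of Theorem 4

**Construction.** Let $r\in\{2,3\}$. Take $\gamma=C\sqrt{(\ln k)/k}$ for a large constant $C$, and $L=\lfloor1/\gamma\rfloor$. Then $k\le m_i\le3k$. Put $w=4m_0$.

Take the complete tree of arity $r-1$ and depth $L+1$. Each node $z$ has a *cloud* of users $(z,a)$ with $a\in\mathbb Z_w$. A node $z$ at depth $i\le L$, with children $z^1,\dots,z^{r-1}$, has the *block* of examples
$$\{(z,a)\}\cup\{(z^j,a+js):1\le j<r\},\qquad a\in\mathbb Z_w,\quad 0\le s<m_i .$$
We call $(z,a)$ the *owner* of these examples. Finally, identify $(o,a)$ with $(o,a+w/2)$ in the root cloud, and let $v$ be one root user.

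The degree is at most $2m_0\le6k$. Two users of an example determine its block, and they determine $s$ or $2s$ modulo $w/2$. Since $2s<w/2$, they determine $s$. One of the two is outside the root cloud, so they also determine $a$. The codegree is thus one.

**An ideal selection.** Define quotas and ideal examples from the top down. Root users have quota $q_u=k$, except that $q_v=0$ in the run on $H-v$. The first $q_u$ arrivals owned by $u$ are *ideal*. For a user $y$ outside the root cloud, let $Z_y$ count the ideal examples of the parent block that contain $y$, and set $q_y=\max\{0,k-Z_y\}$.

Let $y$ be at depth $i+1$, and let $\mu_y$ be the mean of $Z_y$ given all blocks of depth less than $i$. For $i=0$ we have $|\mu_y-k/2|\le1$. For $i\ge1$, $\mu_y$ is the average quota over a progression $\{a-js:0\le s<m_i\}$ in the parent cloud.

Under this conditioning, the owners at depth $i$ choose independent uniform subsets of prescribed sizes. The indicators of the ideal examples are then negatively associated, so Hoeffding's inequality applies (Dubhashi & Ranjan, 1998). A sum of $d$ of them deviates from its mean by more than $\zeta\sqrt d$ with probability at most $2e^{-2\zeta^2}$. Take $\zeta=2\sqrt{\ln k}$.

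Fix a node $z$ of depth at most $L$. Consider the clouds of all children of nodes on the path from $o$ to $z$. A union bound over $O(k^2)$ events shows that the following hold together with probability at least $3/4$.

- Every user $y$ of such a cloud at depth $i+1$ has $|Z_y-\mu_y|\le\zeta\sqrt{m_i}$.
- For $i<L$, every progression $P$ of length $m_{i+1}$ and step $1$ or $2$ in that cloud has $|\sum_{y\in P}(Z_y-\mu_y)|\le\zeta\sqrt{m_im_{i+1}}\le2\zeta m_{i+1}$.
- The examples of each owner in these clouds form a punctual set, as do both halves of the examples of each root user.

By induction on $i$, these users satisfy $|\mu_y-k/2|\le1+2\zeta i$ and
$$|Z_y-k/2|\le1+2\zeta L+\zeta\sqrt{3k}\le\gamma k/12 .$$
In particular, $q_y=k-Z_y$.

**Greedy agrees with the ideal selection along the path.** Consider a block at depth $i$ on the path, and assume agreement on its parent block, if it has one. Suppose that $e$ is the first example of the block on which the two selections disagree, and let $u$ be its owner. Over the whole run, $u$ has exactly $k-q_u$ accepted examples outside this block.

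If $e$ is accepted but not ideal, then $u$ exceeds its cap. If $e$ is ideal, it arrives by $t_i^+$ and finds $u$ below the cap. Any other user $y\in e$ then has at most $Z_y-1$ accepted examples from this block. It has fewer than $k/2-\gamma k/12\le k-Z_y$ from its own block. So $e$ is accepted. Both cases are contradictions.

**Counting.** The root block has $wk/2$ ideal examples in $H$ and $wk/2-k$ in $H-v$. Along the path, the totals of consecutive blocks sum to $wk$. Hence the block of $z$ has $wk/2$ selected examples in $H$, and $wk/2\pm k$ in $H-v$, each with probability at least $3/4$.

Under any coupling, every block therefore contributes at least $k/2$ to the expected recourse. For $r=2$ there are $L+1$ blocks. For $r=3$ there are $2^{L+1}-1$ blocks, and $N=\Theta(k^22^L)$. □

## C Proof of the Upper Bound

If $k\ge\Delta$, all examples are selected and Theorem 6 is immediate. Assume $k<\Delta$. By enlarging $\Delta$ and $C_r$, we may also assume that $\Delta$ is large in terms of $r$. Implied constants in this appendix depend only on $r$.

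Generate the order from independent exponential arrival times of rate one. For a large constant $C=C(r)$, put
$$M=(r\Delta)^5,\qquad s=\lceil\sqrt{\ln M}\,\rceil,\qquad K=e^{Cs},\qquad h=\frac1{2rcK},$$
$$\theta=M^{-5},\qquad D_0=8\sqrt k\,\big(1+\ln(\Delta/\theta)\big).$$
Let $\ell=2sm$ be the smallest multiple of $2s$ that is at least $2K(2+D_0\ln\Delta)$. Then $\ell=\sqrt k\,e^{O(s)}\le\Delta$. Define
$$g(t)=\min\{\Delta,\;D_0/t+rc\ell+1\}.$$
Splitting the integral at $1/\Delta$ gives
$$I:=\int_0^hg(t)\,dt\le2+D_0\ln\Delta+\frac{\ell}{2K}\le\frac\ell K. \tag{3}$$

### C.1 The jump rate at one user

Fix budgets $\kappa$, an initial holder, a time $t\in(0,h]$, and a user $v$ with $\kappa_v<\infty$. Let $\kappa^v$ be $\kappa$ with the budget of $v$ set to $\infty$. The *relaxed* process uses $\kappa^v$ and the same arrival times and labels. Let $\omega$ denote the arrivals up to time $t$, and let $\mathcal V$ be the event that $v$ holds the token at time $t$ in the relaxed process.

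On $\mathcal V$, define three quantities from the relaxed process.

- The *record* lists the times, labels, and outcomes of all arrivals up to $t$ that avoid $v$ or are jumps.
- The number $n$ counts the accepted examples containing $v$.
- The number $b$ is $\kappa_v$ minus the number of jumps that charged $v$. It is a function of the record.

In the original process, $v$ holds the token at time $t$ exactly when $\mathcal V$ occurs and $n\le b$. In that case the two processes agree up to $t$. Indeed, under either condition the original residual of $v$ is positive until the token reaches $v$, because that jump charges $v$. Afterwards, the two processes differ only if the relaxed one charges $v$ beyond $\kappa_v$.

Let $R_v(t)$ be the rate of jumps from $v$ in the original process. This is the number of examples that have not arrived and would be jumps from $v$ if they arrived now. It is at most $\Delta$.

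**Lemma 9 (Jump rate).** *Let $Y\ge0$ be a bounded function of the record that vanishes outside $\mathcal V$ and on records with $\ell$ or more jumps. Then*
$$\mathbb E[YR_v(t)]\le(D_0/t+rc\ell)\,\mathbb E[Y\mathbf 1\{n\le b\}]+\theta\,\mathbb E[Y].$$

*Proof.* We work in the relaxed process on $\mathcal V$. The argument uses an insertion identity in the style of Stein's method for concentration (Chatterjee, 2007).

**Insertions.** Call $e\ni v$ *insertable* if it has not arrived by time $t$, and every user of $e\setminus\{v\}$ has positive residual at $t$ and belongs to no jump example so far. Write $\omega+e$ for $\omega$ with $e$ inserted at some time in $[0,t]$.

The inserted example is accepted, and no other outcome changes. To see this, note that each user's total charge stays within its budget, so accepted examples remain accepted. Jumps involve no user whose residual has changed. Rejected examples remain rejected because residuals only decrease. Thus insertion preserves $\mathcal V$ and the record, and increases $n$ by one.

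Call an arrived example $f$ *removable* if $\omega-f\in\mathcal V$ and $f$ is insertable in $\omega-f$. Let $a$ count the insertable examples and $X\le n$ the removable ones. Put
$$\lambda=e^t-1,\qquad A=\lambda a,\qquad D=A-X .$$
We have $t\le\lambda\le2h$, so $\lambda rc\le1$. The odds that a given example arrives by time $t$ are $\lambda$. Conditioning on the other examples therefore gives, for every bounded $G$,
$$\mathbb E[YXG(\omega)]=\lambda\,\mathbb E\Big[Y\sum_{e\text{ insertable}}G(\omega+e)\Big]. \tag{4}$$
Here $e$ receives a fresh label and a fresh arrival time conditioned to be at most $t$. Taking $G=\mathbf 1\{n\le b\}$ yields
$$\mathbb E[YA\mathbf 1\{n=b\}]=\mathbb E[YD\mathbf 1\{n\le b\}]. \tag{5}$$

**The effect of an insertion on $D$.** Inserting $e$ lowers $a$ by at most $rc$, since only examples that share a user of $e\setminus\{v\}$ can stop being insertable.

Next, suppose that $f\ne e$ is removable in $\omega+e$ but not in $\omega$. Then $f$ is one of the $n$ examples at $v$ accepted in $\omega$, and $f\setminus\{v\}$ meets no jump. Deleting $f$ from $\omega$ must change some other outcome, since otherwise $f$ would be removable. Let $f'$ be the first example whose outcome changes. It depends only on $\omega$ and $f$.

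In $\omega+e-f$, every example of $\omega-f$ has the outcome it had in $\omega$. So just before $f'$ arrives, the runs on $\omega-f$ and $\omega+e-f$ have the same holder, and their residuals differ only on $e\setminus\{v\}$. They treat $f'$ differently, so $f'$ meets $e\setminus\{v\}$. For each $f$, this leaves at most $rc$ choices of $e$.

Counting also $e$ itself as newly removable, we obtain
$$\lambda\sum_{e\text{ insertable}}\big(D(\omega+e)-D(\omega)\big)\ge-\lambda rcA-A-\lambda rcn\ge-(2A+n). \tag{6}$$

**An exponential moment.** Let $x=1/(8\sqrt k)$ and $G=\exp(xD-8x^2n)$. Using $e^u\ge1+u$, inequality (6), and $8x^2\le x$, we get
$$\lambda\sum_{e\text{ insertable}}G(\omega+e)\ge G(\omega)\,(A-3xA-xn).$$
Substitute this into (4). Since $A\le D+n$ and $1-3x\ge1/2$,
$$0\ge\mathbb E[YG(D-3xA-xn)]\ge\mathbb E\big[YG\big((1-3x)D-4xn\big)\big]\ge\frac{1-3x}{x}\,\mathbb E[YG\ln G].$$
As $G\ln G\ge G-1$, it follows that $\mathbb E[YG]\le\mathbb E[Y]$. When $n\le b\le k$ and $D>D_0$, we have $G\ge\Delta/\theta$. Hence
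$$\mathbb E[Y\mathbf 1\{n\le b,\,D>D_0\}]\le(\theta/\Delta)\,\mathbb E[Y].$$
Together with (5) and $D\le\lambda\Delta$, this gives
$$\mathbb E[Ya\mathbf 1\{n=b\}]\le(D_0/t)\,\mathbb E[Y\mathbf 1\{n\le b\}]+\theta\,\mathbb E[Y].$$

Finally, a jump from $v$ requires $n=b$. Its example is either insertable or contains a user, other than $v$, of an earlier jump. At most $rc\ell$ examples at $v$ are of the second kind. □

### C.2 Locality

The last term in Lemma 9 matters only when $n\le b$ is very unlikely given the record. We need this condition to be local. Distance between users is measured in the graph that joins two users when they share an example.

**Lemma 10 (Locality).** *There is a version $\pi_{v,t}$ of $\Pr[n\le b\mid\text{record}]$ that depends on $\kappa$ and the record only through the jumps, the budgets of users within distance two of $v$, and the recorded examples containing such a user.*

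*Proof.* Fix a record that can occur. What remains unknown is the arrival times of the non-jump examples containing $v$, whose labels are irrelevant. Given the record, these times have their product law, conditioned on the relaxed process reproducing the record. Define $\pi_{v,t}$ from this law, with value one if the conditioning event is null.

Reproduction can be checked in time order. Read the holder from the recorded jumps. Compute each residual from the recorded charges and from the unrecorded examples accepted so far. Check that each recorded example gets its recorded outcome and that no unrecorded example is a jump.

If a recorded example contains no neighbor of $v$, its check does not involve the unknown times. It passes, because the record can occur. All other checks, and the value of $n$, use only the residuals of users within distance two of $v$. □

Call a jump from $v$ at time $t$ *marked* if $\pi_{v,t}<\theta$ just before the jump. Suppose that $u$ is at distance at least four from $v$. No example containing $v$ has a user within distance two of $u$. By Lemma 10,

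> (∗) the mark of an earlier jump from $u$ is a function of the record at $(v,t)$, and it is the same function under $\kappa$ and $\kappa^v$.

### C.3 The number of jumps in a short interval

**Lemma 11.** *For all budgets and every initial holder, the probability of at least $\ell$ jumps by time $h$ is at most $(2r^2)^{-\ell}$.*

*Proof.* Call a holder *fresh* if it is at distance at least four from all earlier fresh holders. The initial holder is fresh. Every holder is within distance three of a fresh one, so each new fresh holder is within distance four of an earlier fresh holder.

A ball of radius four has at most $(r\Delta)^4$ users, and $2m\le\ell\le\Delta$. There are therefore at most $M^{2m}$ possible lists of up to $2m$ initial fresh holders. If $\ell$ jumps occur by time $h$, the first $\ell$ fall into one of three cases.

**Case 1: fewer than $2m$ of them are from fresh holders.** Fix the list of these fresh holders, and let $B$ be the set of users within distance three of the list. Then $|B|\le M$, and all $\ell$ jumps are from $B$.

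Consider a mixed process in which each user of $B$ independently has its budget replaced by $\infty$ with probability $\alpha=1/(2M)\ge\theta$. Let $P_j(t)$ be the probability that the mixed process makes its first $j$ jumps by time $t$, all from $B$.

Fix $j\le\ell$ and a user $v\in B$ with $\kappa_v<\infty$, and condition on the budgets of the other users. Let $Y$ indicate that the record has exactly $j-1$ jumps, all from $B$. In the mixed process, the probability that $v$ holds the token with $Y=1$ is
$$(1-\alpha)\,\mathbb E[Y\mathbf 1\{n\le b\}]+\alpha\,\mathbb E[Y].$$
The expected rate of jumps out of this event is $(1-\alpha)\mathbb E[YR_v(t)]$. By Lemma 9 and $R_v(t)\le\Delta$, this rate is at most $g(t)$ times the displayed probability.

Users with infinite budget never release the token. Summing over $v$ thus gives
$$P_j(t)\le\int_0^tg(u)P_{j-1}(u)\,du. \tag{7}$$
Hence $P_\ell(h)\le I^\ell/\ell!\le(e/K)^\ell$ by (3). With probability at least $1/2$, the mixed process changes no budget. Summing over the lists, Case 1 has probability at most
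$$2M^{2m}(e/K)^\ell\le2e^{(s+1-Cs)\ell}.$$

**Case 2: at least $m$ of them are unmarked jumps from fresh holders.** Stop the original process at its $\ell$-th jump. Now let $P_j(t)$ be the probability of at least $j$ such jumps by time $t$.

For a user $v$, let $Y$ indicate that the process has not stopped, that exactly $j-1$ such jumps have occurred, that $v$ is fresh, and that $\pi_{v,t}\ge\theta$. By (∗), $Y$ is a function of the record. Also,
$$\theta\,\mathbb E[Y]\le\mathbb E[Y\pi_{v,t}]=\mathbb E[Y\mathbf 1\{n\le b\}].$$
Lemma 9 gives (7) again. Case 2 therefore has probability at most
$$I^m/m!\le(2es/K)^m\le e^{(1-C/2)\ell}.$$

**Case 3: at least $m$ of the jumps from the first $2m$ fresh holders are marked.** Fix users $w_1,\dots,w_m$ at pairwise distance at least four. Let $Q_j(\kappa)$ be the probability that marked jumps from $w_1,\dots,w_j$ occur in this order by time $h$. It is zero if $\kappa_{w_j}=\infty$.

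Otherwise take $v=w_j$. Let $Y_t$ indicate that $\mathcal V$ occurs at time $t$, that the first $j-1$ of these marked jumps have occurred in order, and that $\pi_{v,t}<\theta$. By (∗), $Y_t$ is a function of the record, and $\mathbb E[Y_t]\le Q_{j-1}(\kappa^{v})$. Thus
$$Q_j(\kappa)\le\int_0^h\Delta\,\mathbb E[Y_t\mathbf 1\{n\le b\}]\,dt\le\Delta\theta\,Q_{j-1}(\kappa^{v}).$$
This holds for all budgets, so $Q_m(\kappa)\le(\Delta\theta)^m\le M^{-4m}$. There are at most $4^mM^{2m}$ relevant tuples. Case 3 has probability at most $M^{-m}\le e^{-s\ell/8}$.

When $C$ and $\Delta$ are large in terms of $r$, the three bounds sum to at most $(2r^2)^{-\ell}$. □

### C.4 Proof of Theorem 6

The arrival times are memoryless. At any stopping time, the future is therefore a token process on the remaining examples, and Lemma 11 applies to it.

Let $Z$ count the jumps in an interval of length $h$. Restarting after every $\ell$ jumps gives $\Pr[Z\ge j\ell\mid\text{past}]\le(2r^2)^{-j\ell}$. Hence
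$$\mathbb E[r^{2Z}\mid\text{past}]\le\sum_{j\ge0}r^{2(j+1)\ell}(2r^2)^{-j\ell}\le2r^{2\ell}\le r^{3\ell}.$$
Put $T=2\ln(r^2\Delta)$, and let $W$ count the jumps up to time $T$. Then $\mathbb E[r^{2W}]\le r^{3\ell\lceil T/h\rceil}$.

Suppose that there are at least $j$ jumps in all. One possibility is that $W\ge j/2$, which has probability at most $r^{3\ell\lceil T/h\rceil-j}$. Otherwise, the last $\lceil j/2\rceil$ of the first $j$ jumps arrive after $T$. These $j$ jumps form a walk of distinct examples from the initial holder, and there are at most $(r\Delta)^j$ such walks. The second possibility thus has probability at most $(r\Delta)^je^{-Tj/2}=r^{-j}$. Together,
$$\Pr[\text{at least }j\text{ jumps}]\le r^{\Lambda_0-j},\qquad \Lambda_0=3\ell\lceil T/h\rceil+1=c\sqrt k\,e^{O(\sqrt{\ln\Delta})}.$$

Deleting a user removes $k$ units of budget. By Lemma 2,
$$\mathbb E|S(H)\triangle S(H-v)|\le k\sum_{j\ge1}(r-1)^{j-1}\min\{1,r^{\Lambda_0-j}\}.$$
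The right side is at most $k(\Lambda_0+1)$ for $r=2$ and at most $kr^{\Lambda_0}$ for $r\ge3$. Taking $C_r$ large enough gives the stated bounds. □
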